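# COMPARISON OF NONPARAMETRIC ESTIMATORS OF THE FINITE POPULATION DISTRIBUTION FUNCTION OVER RANGES OF THRESHOLDS

Claude

*Autonomous unpublished manuscript*

> The nonparametric Chambers–Dunstan estimator is compared with Kuo's estimator, under a smooth regression model with independent, identically distributed errors of finite variance. At a single threshold the ratio of their asymptotic variances can be arbitrarily large, even for log-concave errors. For such errors, however, the excess variance accumulated over any interval of thresholds is at most a boundary term. This gives a bound on weighted integrated variance which is sharp for exponential errors. Over the whole line, the Chambers–Dunstan estimator is never worse for log-concave errors, and never better for errors with a bounded log-convex density on a half-line. The main tool is an exact variance identity for log-concave location families.

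*AMS subject classifications.* Primary 62D05; secondary 62G05, 60E15.

*Key words and phrases.* Auxiliary information, integrated mean squared error, kernel estimator, log-concave density, Stein kernel.

## 1. Introduction.

A variable $y$ is observed on $n$ of the $N$ units of a population, and we wish to estimate $F(t)=N^{-1}\sum_k I(y_k\le t)$. An auxiliary variable $x$ is available for every unit. Dorfman and Hall (1993) (DH hereafter) study this problem under the model

$$y_k=m(x_k)+\varepsilon_k,\qquad k=1,\dots,N,$$

where $m$ is smooth and the errors are independent, with mean zero, variance $\sigma^2$, common distribution function $G$ and density $g$.

Their nonparametric version of the Chambers and Dunstan (1986) (CD hereafter) estimator adds every residual to every fitted value, and so exploits the common error law. The estimator of Kuo (1988) smooths the indicators $I(y_i\le t)$, and does not. Write $V_1(t)$ and $V_2(t)$ for the respective asymptotic variance constants. Under simple random sampling, $V_2$ is also the constant for the naive estimator, that is, the sample distribution function. One might expect a correct extra assumption to pay. But DH could not sign $V_1-V_2$, and they left the merit of the nonparametric CD estimator undecided; see their Section 2.2, note (iii), and Section 4.

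We ask which error laws decide the comparison for all regression functions at once, and how much of a loss at individual thresholds can survive averaging over $t$. There are three natural comparisons:

1. At a single threshold, between $V_1(t)$ and $V_2(t)$.
2. Over a range of thresholds, specified by an interval or a weight function.
3. Over the whole line, between $\int V_1$ and $\int V_2$.

The first can go arbitrarily badly for the CD estimator, even with uniform errors. Our main result concerns the second. If $g$ is log-concave, then for all smooth regression functions and positive Lipschitz design densities,

$$\int_{t_1}^{t_2}(V_1-V_2)\le B\{V_2(t_1)+V_2(t_2)\}\qquad\text{for all }t_1<t_2. \tag{1.1}$$

The constant $B$ is explicit and depends only on $g$. It is zero for normal errors, equals $\sigma$ for exponential errors and is always less than $1.62\sigma$. Thus the CD estimator never loses the third comparison when $g$ is log-concave. It never wins that comparison when $g$ is a bounded log-convex density on a half-line. The exponential law belongs to both classes and gives an exact tie.

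For a linear model, Chambers, Dorfman and Hall (1992) found that the original CD estimator need not beat its design-based competitor, and Wang and Dorfman (1996) proposed combining the two. Pasquazzi and de Capitani (2016) compare variants of Kuo's estimator which share their leading term. Müller (2009) constructs efficient estimators of response functionals when the regression is parametric. Closest to our setting, Schick and Wefelmeyer (2013) show that the density analogue of the nonparametric CD estimator is efficient only for normal errors, and correct it using an estimated score function when the Fisher information is finite. These results do not identify the error laws under which the uncorrected estimator beats Kuo's. We know of no earlier bound like (1.1), which needs no Fisher information and allows $g$ to jump.

Section 2 identifies the limiting risks and treats single thresholds. Section 3 gives the identity behind (1.1) and its consequences. Section 4 tabulates the results for some familiar laws.

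## 2. The estimators and their variances.

### 2.1. *Mean squared error.*

Let $i$ and $l$ index the sample and $j$ the nonsample, and put $M=N-n$. For a kernel $K$ and bandwidth $h$, define

$$v_{ij}=\frac{K\{(x_j-x_i)/h\}}{\sum_l K\{(x_j-x_l)/h\}},\qquad v^{li}=\frac{K\{(x_i-x_l)/h\}\,I(l\ne i)}{\sum_{l'\ne i}K\{(x_i-x_{l'})/h\}},$$

$$\hat m(x_j)=\sum_i v_{ij}y_i,\qquad \hat\varepsilon_i=y_i-\sum_l v^{li}y_l.$$

The nonparametric CD and Kuo estimators are

$$\hat F_1(t)=N^{-1}\Big[\sum_i I(y_i\le t)+n^{-1}\sum_j\sum_i I\{\hat m(x_j)+\hat\varepsilon_i\le t\}\Big],$$

$$\hat F_2(t)=N^{-1}\Big[\sum_i I(y_i\le t)+\sum_j\sum_i v_{ij}I(y_i\le t)\Big].$$

NOTATION. The $x$-values are fixed and lie in $[0,1]$. Throughout, $g$ is bounded and $\sigma^2<\infty$. A *configuration* consists of a regression function $m\in C^2[0,1]$ and sample and nonsample design densities $d_s$ and $d_{p\setminus s}$, both positive and Lipschitz on $[0,1]$. The designs are *equal* if $d_s=d_{p\setminus s}$, as under simple random sampling. The configuration is *trivial* if the designs are equal and $m$ is constant.

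Put $w=d_{p\setminus s}/d_s$ and $\Gamma(t)=\int I(m\le t)\,d_{p\setminus s}$. Let $X$ have density $d_s$, and define

$$U(t)=\operatorname{var}\Gamma(t-\varepsilon),\qquad V_1(t)=U(t)+\sigma^2\operatorname{var}[w(X)g\{t-m(X)\}],$$

$$V_2(t)=\int w^2\{G(t-m)-G(t-m)^2\}\,d_s,$$

$$V_0(t)=\int\{G(t-m)-G(t-m)^2\}\,d_{p\setminus s}.$$

In the notation of DH, $V_1=I_3+I_4-I_5^2$, $V_2=I_8$ and $V_0=I_6$, all evaluated at $p\setminus s$.

The pointwise expansions of DH differentiate $g$. Our extremal law has a jump, so we first give an integrated version which allows jumps. The conditions are as follows.

(C1) $K$ is a symmetric Lipschitz density vanishing outside $[-1,1]$, and $n/N\to\pi_0\in(0,1)$. The bandwidth is proportional to $n^{-\alpha}$, with $1/4<\alpha<1/3$ for $\hat F_1$ and $1/3<\alpha<1/2$ for $\hat F_2$.

(C2) Uniformly over intervals $J\subset[0,1]$ of length at most $2h$, the proportions of sample and nonsample $x$-values in $J$ are $\int_J d_s+o(n^{-1/2})$ and $\int_J d_{p\setminus s}+o(n^{-1/2})$.

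(C3) $g$ has bounded variation and $E\varepsilon^4<\infty$.

Both bandwidth ranges lie within the range suggested by DH. Condition (C2) holds for quantile designs. By Bernstein's inequality and the Borel–Cantelli lemma, it also holds almost surely when the $x$-values are drawn independently from the two densities. Every log-concave density satisfies (C3).

**THEOREM 1.** *Under* (C1)–(C3), *for $k=1,2$,*

$$nE\{\hat F_k(t)-F(t)\}^2\to(1-\pi_0)^2V_k(t)+\pi_0(1-\pi_0)V_0(t)\qquad\text{in }L^1(dt).$$

All proofs are in the Appendix. By Theorem 1, the limiting integrated risks under any bounded nonnegative weight are ordered by the weighted integrals of $V_1$ and $V_2$.

### 2.2. *Comparison at a single threshold.*

A log-concave density is taken to vanish outside the open interval $\mathcal S$ on which $0<G<1$. Put

$$\kappa=\sup_{x\in\mathcal S}\frac{\sigma^2g(x)^2}{G(x)\{1-G(x)\}}.$$

**THEOREM 2.** (i) *We have $V_1(t)\le V_2(t)$ for all $t$ and all configurations with equal designs if and only if*

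$$\sigma^2\{g(b)-g(a)\}^2\le\{G(b)-G(a)\}\{1-G(b)+G(a)\}\qquad\text{for all }a<b.$$

(ii) *If $g$ is log-concave, the supremum of $V_1(t)/V_2(t)$, over all configurations and all $t$ with $V_2(t)>0$, is $\max(1,\kappa)$. It is unchanged if the designs are required to be equal.*

NOTES. (i) The ratio defining $\kappa$ is the asymptotic efficiency of a sample quantile relative to the sample mean, as an estimator of location. So for log-concave errors, the CD estimator is never worse at any threshold exactly when no sample quantile beats the sample mean.

(ii) The normal law has $\kappa\le1$ by the Cramér–Rao inequality, and the logistic law has $\kappa=\pi^2/12<1$. The Laplace law has $\kappa=2$. The uniform and exponential laws have $\kappa=\infty$.

(iii) A Laplace density convolved with a narrow normal density is smooth and log-concave, and has $\kappa\ge4\sigma^2g(0)^2>1$. Thus the difference which DH could not sign takes both signs for smooth errors.

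## 3. Comparison over ranges of thresholds.

### 3.1. *A variance identity.*

For a bounded Borel function $f$, put

$$\mu(t)=Ef(t-\varepsilon),\qquad v(t)=\operatorname{var}f(t-\varepsilon).$$

To connect these with the estimators, let $X$ and $X'$ be independent with density $d_s$, and take

$$f(z)=w(X)I\{m(X)\le z\}-w(X')I\{m(X')\le z\}. \tag{3.1}$$

Compute $\mu$ and $v$ with $X,X'$ held fixed, so that

$$\mu'(t)=w(X)g\{t-m(X)\}-w(X')g\{t-m(X')\}.$$

Expanding the squares and averaging over $X,X'$ gives

$$V_1(t)-U(t)=\tfrac12\sigma^2E\mu'(t)^2,\qquad V_2(t)-U(t)=\tfrac12Ev(t). \tag{3.2}$$

For normal errors, $\sigma^2\mu'(t)^2\le v(t)$ by the Cramér–Rao inequality; see also Cacoullos (1982). We show that for every log-concave law the same inequality holds up to a total derivative in $t$.

DEFINITION. For log-concave $g$ and $x\in\mathcal S$, let

$$\tau(x)=g(x)^{-1}\int_x^\infty zg(z)\,dz,\qquad \beta(x)=\frac{\tau(x)-\tau(0)}{x}\quad(x\ne0),$$

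$$B=\sup|\beta|,\qquad \gamma=\tau(0)^{1/2}=\Big\{\frac{E|\varepsilon|}{2g(0)}\Big\}^{1/2}.$$

Set $\beta g=0$ outside $\mathcal S$.

**THEOREM 3.** *Let $g$ be log-concave with mean zero.*

(i) *$B\le\gamma<1.62\sigma$.*

(ii) *The right-continuous version $P$ of $G+\beta g$ is a distribution function.*

(iii) *For every bounded Borel $f$, the functions $\mu$ and*

$$\psi(t)=E\big[\beta(\varepsilon)\{f(t-\varepsilon)-\mu(t)\}^2\big]$$

*are Lipschitz, $|\psi|\le Bv$, and for almost every $t$,*

$$\sigma^2\mu'(t)^2-v(t)=\psi'(t)-\int\{f(t-x)-\mu(t)+x\mu'(t)\}^2\,dP(x). \tag{3.3}$$

REMARK. The function $\tau$ is the kernel of Stein (1986). Cacoullos and Papathanasiou (1989) use it to bound variances from below, but their bound involves a $\tau$-weighted mean of $f'$, whereas (3.2) requires the unweighted mean $\mu'$. Writing a quadratic expression as a derivative minus a square is a familiar device in control theory, where $\psi$ would be called a storage function [Willems (1972)].

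### 3.2. *Log-concave errors.*

We call the errors *exponential* if $\varepsilon$ is distributed as $\pm\sigma(\mathcal E-1)$, with $\mathcal E$ standard exponential.

**THEOREM 4.** *Let $g$ be log-concave. The following hold for every configuration.*

(i) *For $-\infty\le t_1<t_2\le\infty$, with $V_2(\pm\infty)=0$,*

$$\int_{t_1}^{t_2}(V_1-V_2)\le B\{V_2(t_1)+V_2(t_2)\}.$$

*If $\beta\ge0$, the term $V_2(t_1)$ may be omitted.*

(ii) *If $\omega$ is a bounded, positive, locally absolutely continuous weight with $|\omega'|\le L\omega$, then*

$$\int\omega V_1\le(1+BL)\int\omega V_2.$$

*For exponential errors $B=\gamma=\sigma$, and for each $L\ge0$ no smaller factor is valid for all such weights and all configurations with equal designs.*

(iii) *$\int V_1\le\int V_2$. In a nontrivial configuration, equality holds if and only if the errors are exponential.*

NOTES. (i) Under (C1) and (C2), Theorems 1 and 4 give, for log-concave errors and weights as in part (ii),

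$$\lim_{n\to\infty}\frac{E\int\omega(\hat F_1-F)^2}{E\int\omega(\hat F_2-F)^2}\le1+BL.$$

For the window $\omega(t)=e^{-|t-t_0|/\ell}$ the factor is $1+B/\ell$, wherever the window is placed. A substantial loss can therefore appear only in windows whose width is of order $\sigma$ or less.

(ii) For centered gamma errors with shape $r\ge1$, $\tau$ is linear and $\beta\equiv\sigma r^{-1/2}$. The CD estimator then has no larger integrated variance than Kuo's on every upper half-line of thresholds.

(iii) DH show that $V_2$ is also the variance constant of the design-adjusted Kuo estimator and of the calibration estimator of Chambers, Dorfman and Wehrly (1993). With equal designs it is that of the naive estimator and of the estimator of Rao, Kovar and Mantel (1990). Theorem 4 compares the CD variance with all of these.

(iv) If $m$ is linear, the variance constant of the original CD estimator is

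$$U(t)+\sigma^2\operatorname{cov}[X,w(X)g\{t-m(X)\}]^2/\operatorname{var}X;$$

see the term $v_2$ in Section A3.2.2 of DH. This is at most $V_1(t)$ by the Cauchy–Schwarz inequality, so the upper bounds in Theorem 4 apply to it as well.

### 3.3. *Other error laws.*

Let $Q=|\varepsilon_1-\varepsilon_2|$, which has density $q(z)=2\int g(x)g(x+z)\,dx$ for $z\ge0$. Put

$$H(z)=E\min(Q,z)-\sigma^2\{q(0)-q(z)\}.$$

**THEOREM 5.** *Let $g$ be bounded, with finite variance.*

(i) *$\int V_1\le\int V_2$ for every configuration if and only if $H(z)\ge0$ for all $z>0$.*

(ii) *Suppose that $g$ is positive and log-convex on an open half-line, vanishes elsewhere and is not exponential. Then $\int V_1>\int V_2$ for every nontrivial configuration.*

Part (ii) includes centered Pareto laws of finite variance and centered finite mixtures of exponential laws on $(0,\infty)$ with distinct rates. For such errors, pooling the residuals increases the integrated variance, although the assumption behind the pooling is true.

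## 4. Summary.

Table 1 collects the results for some standard laws. Its last column refers to every nontrivial configuration.

TABLE 1. *The nonparametric CD estimator against Kuo's*

| Error law | Supremum of $V_1/V_2$ | $B/\sigma$ | Smaller integrated variance |
|---|---|---|---|
| Normal | 1 | 0 | CD |
| Laplace | 2 | $1/\sqrt2$ | CD |
| Uniform | $\infty$ | $\sqrt3/2$ | CD |
| Gamma, shape $1<r<2$ | $\infty$ | $1/\sqrt r$ | CD |
| Exponential | $\infty$ | 1 | Tie |
| Pareto, finite variance | — | — | Kuo |

For log-concave errors, $V_1-V_2$ is a derivative minus a nonnegative function. The derivative accounts for every loss at a single threshold, and it contributes only boundary terms on integration. The exponential law is the only log-concave law for which the nonnegative part vanishes in a nontrivial configuration. It is also extremal among log-concave laws for entropy at fixed variance [Melbourne, Nayar and Roberto (2023)].

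We have not found the best factor in Theorem 4(ii) for a given nonexponential law, nor whether $1+\sigma L$ is always valid. The comparisons are of first order and assume homoscedastic errors.

## APPENDIX

Each proof is numbered after the subsection in which the result is stated.

### A2.1. Proof of Theorem 1.

Below, $C$ denotes constants not depending on $n$ or $u$. We write $\delta=(nh)^{-1/2}$, $\iota=\sqrt{-1}$ and $\|\cdot\|$ for root mean square.

(a) *The weights.* Apply (C2) and integration by parts to $K\{(x-\cdot)/h\}$. Since $n^{1/2}h\to\infty$, the quantity $(nh)^{-1}\sum_iK\{(x-x_i)/h\}$ is bounded away from zero and infinity on $[0,1]$. It equals $d_s(x)+o(1)$ uniformly on $[h,1-h]$. The corresponding statements hold for the nonsample.

Hence all weights are nonnegative and $O(\delta^2)$, and $O(n^2h)$ of the $v^{li}$ are nonzero. The sums

$$c_i=(n/M)\sum_jv_{ij},\qquad c_i^*=\sum_lv^{il}$$

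are bounded. They equal $w(x_i)+o(1)$ and $1+o(1)$, respectively, uniformly for $x_i\in[2h,1-2h]$. The other points form a fraction $O(h)$ of the sample.

Put $b_j=\sum_iv_{ij}m(x_i)-m(x_j)$ and $b_i=\sum_lv^{li}m(x_l)-m(x_i)$. These are $O(h)$. For $x\in[h,1-h]$, the function $K\{(x-\cdot)/h\}\{m(\cdot)-m(x)\}$ has variation $O(h)$, and its integral against $d_s$ is $O(h^3)$. At such points the biases are therefore $O(h^2)+o(n^{-1/2})$. It follows that

$$M^{-1}\sum_j|b_j|+n^{-1}\sum_i|b_i|=o(n^{-1/2}). \tag{A.1}$$

(b) *Reduction.* Write $\hat F_k-F=(M/N)(Z_k-Z_0)$, where

$$Z_0(t)=M^{-1}\sum_j[I(y_j\le t)-G\{t-m(x_j)\}].$$

Then $Z_k$ depends only on the sample errors, $Z_0$ has mean zero and is independent of $Z_k$, and $MEZ_0^2\to V_0$ in $L^1$. With $\bar g(t)=\int g(t-m)\,d_{p\setminus s}$, put

$$Y_1(t)=n^{-1}\sum_i\Big(\Gamma(t-\varepsilon_i)-E\Gamma(t-\varepsilon)-[w(x_i)g\{t-m(x_i)\}-\bar g(t)]\varepsilon_i\Big),$$

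$$Y_2(t)=n^{-1}\sum_iw(x_i)[I(y_i\le t)-G\{t-m(x_i)\}].$$

The variance of each summand, regarded as an element of $L^1(dt)$, is continuous in $x_i$. The sample design converges weakly to $d_s$ by (C2). Hence $nEY_k^2\to V_k$ in $L^1$. For $k=1$ the cross term disappears because $\int\{wg(t-m)-\bar g(t)\}d_s=0$. It remains to prove that

$$nE\int(Z_k-Y_k)^2\,dt\to0. \tag{A.2}$$

Let $\varphi(u)=Ee^{\iota u\varepsilon}$, $\xi_i=e^{\iota u\varepsilon_i}-\varphi(u)$ and $\chi=\int e^{\iota um}d_{p\setminus s}$. Let $\zeta_k(u)=\int e^{\iota ut}dZ_k(t)$. The corresponding transforms of $Y_1$ and $Y_2$ are

$$\lambda_1=n^{-1}\sum_i\big[\chi\xi_i+\iota u\varphi\{w(x_i)e^{\iota um(x_i)}-\chi\}\varepsilon_i\big],\qquad \lambda_2=n^{-1}\sum_iw(x_i)e^{\iota um(x_i)}\xi_i.$$

By Plancherel's theorem, the left side of (A.2) is $(2\pi)^{-1}n\int\|\zeta_k-\lambda_k\|^2u^{-2}du$.

Put $a=\min(|u|,1)$. By (C3), $|u\varphi|\le Ca$ and $\|\xi_i\|\le Ca$, so that $\|\lambda_k\|\le Can^{-1/2}$. Set $\eta=\delta$ if $k=1$ and $\eta=h$ if $k=2$. In both cases $n\eta^3\to0$ by (C1), and so $\eta^2=o(n^{-1/2})$. We shall show that

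$$\|\zeta_k-\lambda_k\|=o(n^{-1/2})\qquad\text{for fixed }u, \tag{A.3}$$

$$\|\zeta_k\|\le Can^{-1/2}+C|\varphi|\min(1,u^2\eta^2)\qquad\text{for all }u. \tag{A.4}$$

Now $\int a^2u^{-2}du<\infty$, and

$$\int|\varphi|^2\min(1,u^4\eta^4)u^{-2}\,du\le C\int\min(u^{-4},\eta^4)\,du=O(\eta^3).$$

Thus (A.3), (A.4) and dominated convergence give (A.2).

(c) *Kuo's estimator.* We have

$$\zeta_2=n^{-1}\sum_ic_ie^{\iota um(x_i)}\xi_i+\varphi M^{-1}\sum_j\sum_iv_{ij}\{e^{\iota um(x_i)}-e^{\iota um(x_j)}\}.$$

The coefficient of $\varphi$ has modulus at most 2. By Taylor expansion and (A.1), its modulus is also at most $|u|\,o(n^{-1/2})+Cu^2h^2$. With part (a), this gives (A.3) and (A.4).

(d) *The CD estimator.* Write $\hat\varepsilon_i=\varepsilon_i-e_i$, where $e_i=b_i+\sum_lv^{li}\varepsilon_l$ is independent of $\varepsilon_i$. Put

$$A=M^{-1}\sum_je^{\iota u\hat m(x_j)},\qquad A_0=M^{-1}\sum_je^{\iota um(x_j)},$$

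$$D=n^{-1}\sum_i(e^{-\iota ue_i}-1),\qquad S=n^{-1}\sum_i\xi_i(e^{-\iota ue_i}-1).$$

Then

$$\zeta_1=A\Big(n^{-1}\sum_i\xi_i+S+\varphi D\Big)+\varphi(A-A_0). \tag{A.5}$$

The smoothed errors $\sum_iv_{ij}\varepsilon_i$ and $\sum_lv^{li}\varepsilon_l$ have fourth moments $O(\delta^4)$. Using (A.1) and $|e^{\iota u(b+z)}-1-\iota uz|\le|ub|+u^2z^2/2$, we get

$$\begin{aligned}&\Big\|A-A_0-\iota uM^{-1}\sum_i\varepsilon_i\sum_jv_{ij}e^{\iota um(x_j)}\Big\|+\Big\|D+\iota un^{-1}\sum_ic_i^*\varepsilon_i\Big\|\\ &\qquad\le|u|\,o(n^{-1/2})+Cu^2\delta^2.\end{aligned} \tag{A.6}$$

Since $A$, $A_0$ and $D$ are bounded, it follows that

$$\|A-A_0\|+\|D\|\le C|u|n^{-1/2}+C\min(1,u^2\delta^2). \tag{A.7}$$

Next expand $E|S|^2$ as a double sum. The diagonal terms contribute at most $Ca^2/n$ for all $u$, and $o(n^{-1})$ for fixed $u$. For $i\ne l$, independence reduces the $(i,l)$ term to $n^{-2}E\{\xi_i\bar\xi_le^{\iota u(e_l-e_i)}\}$. This expectation factorizes over the errors, so its modulus is at most $\theta(v^{il})\theta(v^{li})$, where

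$$\theta(z)=|E\xi_ie^{\iota uz\varepsilon_i}|=|\varphi(u+uz)-\varphi(u)\varphi(uz)|.$$

For $0\le z\le1$, the first expression gives $\theta(z)\le Ca|u|z$ and the second gives $\theta(z)\le C/|u|$. Hence $\theta(z)^2\le Ca^2z$. Only $O(n^2h)$ pairs contribute. Their total is at most $Ca^2h\delta^2=Ca^2/n$ for all $u$, and is $O(h\delta^4)=o(n^{-1})$ for fixed $u$.

Thus $\|S\|\le Can^{-1/2}$, which with (A.5) and (A.7) proves (A.4).

For fixed $u$, we have $\|S\|=o(n^{-1/2})$, $|A|\le1$ and $A\to\chi$ in probability. The sum $n^{-1}\sum\xi_i$ and the linear terms in (A.6) have fourth moments $O(n^{-2})$. So the leading factor $A$ in (A.5) may be replaced by $\chi$, with error $o(n^{-1/2})$ in root mean square. Now (A.6) and part (a) give (A.3). □

### A2.2. Proof of Theorem 2.

(a) *Two-valued regression functions.* A step function $m$ can be made twice continuously differentiable by changing it on a set of arbitrarily small measure. Since $g$ is bounded, the resulting changes in $V_1$ and $V_2$ are uniformly small. We may therefore use step functions to construct examples.

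With equal designs, the condition in part (i) says that $\sigma^2\mu'(t)^2\le v(t)$ for all functions of the form (3.1). It is sufficient by (3.2). If $t-m(X)$ takes just the values $a$ and $b$, then $V_2(t)-V_1(t)$ is a positive multiple of the right side of the condition minus the left side. So the condition is also necessary.

(b) *Upper bound in part* (ii). Suppose that $\kappa<\infty$. Let $c(a,b)=G(a\wedge b)-G(a)G(b)$. Log-concavity makes $g/G$ nonincreasing and $g/(1-G)$ nondecreasing on $\mathcal S$. Hence

$$c(a,b)/c(a,a)\le g(b)/g(a)\qquad\text{for }a\in\mathcal S\text{ and all }b.$$

Let $Z=w_1I(\varepsilon\le a)-w_2I(\varepsilon\le b)$ with $w_1,w_2>0$, and suppose that $d=w_1g(a)-w_2g(b)>0$. Then $a\in\mathcal S$ and

$$\operatorname{cov}\{Z,I(\varepsilon\le a)\}\ge c(a,a)\,d/g(a).$$

The Cauchy–Schwarz inequality gives $\sigma^2d^2\le\kappa\operatorname{var}Z$. By symmetry the same holds when $d<0$, and it is trivial when $d=0$. Now (3.2) gives

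$$V_1\le U+\kappa(V_2-U)\le\max(1,\kappa)V_2.$$

(c) *Sharpness.* The trivial configuration gives ratio 1. Next take equal designs, with $m=0$ on an interval of $d_s$-probability $\eta$ and $m=m_0$ elsewhere. As $m_0\to\infty$,

$$V_1\to\eta^2G(1-G)+\eta(1-\eta)\sigma^2g^2,\qquad V_2\to\eta G(1-G), \tag{A.8}$$

pointwise and boundedly. Let $\eta\to0$ and take the supremum over $t$. □

### A3.1. Proof of Theorem 3.

(a) *Bounds for $\beta$.* Write $g=e^{-W}$ on $\mathcal S$, with $W$ convex, and note that $0\in\mathcal S$. Put $T(x)=\int_x^\infty zg(z)\,dz$. Because the mean is zero, $T$ is positive on $\mathcal S$ and zero elsewhere. For the same reason, replacing $\varepsilon$ by $-\varepsilon$ replaces $\tau(x)$ by $\tau(-x)$. The function $\tau=T/g$ is locally Lipschitz on $\mathcal S$, with one-sided derivatives

$$\tau'(x\pm)=\tau(x)W'(x\pm)-x. \tag{A.9}$$

Suppose that $x\ge0$ and $\lambda=W'(x+)>0$. Then $g(z)\le g(x)e^{-\lambda(z-x)}$ for $z\ge x$, and so

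$$\tau(x)\le\lambda^{-2}+x/\lambda. \tag{A.10}$$

Taking $x=0$ shows that $W'(0+)\le1/\gamma$. By reflection, $W'(0-)\ge-1/\gamma$. Thus $W'\ge-1/\gamma$ to the right of zero.

For any constant $\lambda$, put $\Delta(z)=\tau(z)-\gamma^2(1+\lambda z)$. Then $\Delta(0)=0$ and, almost everywhere,

$$e^{\lambda z}\{e^{-\lambda z}\Delta(z)\}'=\{W'(z)-\lambda\}\tau(z)-(1-\gamma^2\lambda^2)z. \tag{A.11}$$

Fix $x>0$ in $\mathcal S$. For $\lambda=-1/\gamma$, the right side of (A.11) is nonnegative on $(0,x)$. Hence $\Delta(x)\ge0$, that is, $\beta(x)\ge-\gamma$.

Now take $\lambda=W'(x+)$. If $\lambda\le1/\gamma$, then $\gamma^2\lambda^2\le1$, and the right side of (A.11) is nonpositive on $(0,x)$. Hence $\beta(x)\le\gamma^2\lambda$. If $\lambda>1/\gamma$, then (A.10) gives $\beta(x)\le\gamma$. Combining these facts and reflecting, we obtain

$$\begin{aligned}-\gamma&\le\beta(x)\le\min\{\gamma,\gamma^2W'(x+)\},&&x>0,\\ \max\{-\gamma,\gamma^2W'(x-)\}&\le\beta(x)\le\gamma,&&x<0.\end{aligned} \tag{A.12}$$

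In particular, $B\le\gamma$. Integration by parts gives $E\tau(\varepsilon)=\int T=\sigma^2$. Therefore

$$\sigma^2\ge\gamma^2-\gamma E|\varepsilon|\ge\gamma^2-\gamma\sigma,$$

so that $\gamma\le\tfrac12(1+\sqrt5)\sigma$. This proves part (i).

(b) *The distribution $P$.* Put $k=\beta g$. Then $xk=T-\gamma^2g$, so $k$ has locally bounded variation away from zero. Differentiating, and using $dP=g\,dx+dk$, we get the identity of measures

$$x\,dP=-k\,dx-\gamma^2\,dg \tag{A.13}$$

away from zero.

On $\mathcal S$, the right side equals $(\gamma^2W'-\beta)g\,dx$. By (A.12), this is nonnegative for $x>0$ and nonpositive for $x<0$. The same signs hold for any atom of $-dg$ at an endpoint of $\mathcal S$. So $dP$ is nonnegative away from zero.

At zero, (A.9) gives $\beta(0\pm)=\gamma^2W'(0\pm)$. The jump of $P$ there is

$$\gamma^2g(0)\{W'(0+)-W'(0-)\}\ge0.$$

Finally, $|k|\le\gamma g$ tends to zero at $\pm\infty$. This proves part (ii), and shows that $k$ has bounded variation.

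Neither side of (A.13) has an atom at zero, so that identity holds on the whole line. Since $g$ is unimodal with exponentially decaying tails, we may integrate it against $x$. This yields

$$\int x^2\,dP=-\int(T-\gamma^2g)\,dx+\gamma^2=2\gamma^2-\sigma^2. \tag{A.14}$$

(c) *The identity.* Let $f_0$ be bounded and Borel, and let $k_0$ be integrable and of bounded variation. Fubini's theorem shows that $t\mapsto\int f_0(t-x)k_0(x)\,dx$ is Lipschitz, with derivative $\int f_0(t-x)\,dk_0(x)$ almost everywhere.

Apply this with $f_0=f$ or $f^2$, and $k_0=g$ or $k$. It follows that $\mu$ and $\psi$ are Lipschitz. Write $\tilde f(x)=f(t-x)-\mu(t)$. As $\int dg=\int dk=0$, we have for almost every $t$

$$\mu'=\int\tilde f\,dg,\qquad\psi'=\int\tilde f^2\,dk-2\mu'\int\tilde fk\,dx.$$

By (A.13), $-\int\tilde fk\,dx=\int x\tilde f\,dP+\gamma^2\mu'$. Adding $v=\int\tilde f^2g\,dx$ to $\psi'$, and then using (A.14), we find that

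$$\begin{aligned}v+\psi'&=\int\tilde f^2\,dP+2\mu'\int x\tilde f\,dP+2\gamma^2(\mu')^2\\&=\int(\tilde f+x\mu')^2\,dP+\sigma^2(\mu')^2.\end{aligned}$$

This is (3.3). The bound $|\psi|\le Bv$ is immediate from the definition of $\psi$. □

### A3.2. Proof of Theorem 4.

(a) *The inequalities.* Apply (3.3) to the functions (3.1). These are bounded uniformly in $(X,X')$, so the functions $\psi$ are uniformly Lipschitz and we may average. Put $\Psi=\tfrac12E\psi$. By (3.2), for almost every $t$,

$$V_1-V_2=\Psi'-R,\qquad R(t)=\tfrac12E\int\{f(t-x)-\mu(t)+x\mu'(t)\}^2\,dP(x)\ge0. \tag{A.15}$$

Also $|\Psi|\le B(V_2-U)\le BV_2$, so $\Psi$ vanishes at $\pm\infty$. If $\beta\ge0$, then $\Psi\ge0$. Integrating (A.15) gives part (i) and the inequality in part (iii). For part (ii), integration by parts gives

$$\int\omega(V_1-V_2)\le\int\omega\Psi'=-\int\omega'\Psi\le BL\int\omega V_2.$$

(b) *Equality in part* (iii). By (A.15), equality means that $\int R=0$. In a nontrivial configuration, the function (3.1) is not identically zero with positive probability. So equality implies that, for some such $f$ and some $x_0$,

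$$f(t-x_0)=\mu(t)-x_0\mu'(t)\qquad\text{for almost all }t. \tag{A.16}$$

Both sides have versions of bounded variation. Taking Fourier–Stieltjes transforms gives

$$\{e^{\iota ux_0}-(1+\iota ux_0)\varphi(u)\}\int e^{\iota uz}\,df(z)=0.$$

The last integral is an analytic function of $u$ which is not identically zero. Hence

$$\varphi(u)=e^{\iota ux_0}/(1+\iota ux_0),$$

the characteristic function of $x_0(1-\mathcal E)$. The errors are therefore exponential.

Conversely, for this law $\beta\equiv-x_0$, and $P$ is the point mass at $x_0$. The same transform calculation gives (A.16) for every function (3.1), so $R=0$ almost everywhere.

(c) *Sharpness in part* (ii). The case $L=0$ follows from (b). For $L>0$, scale and reflect so that $\varepsilon=\mathcal E-1$. Then $\tau(x)=x+1$, so $B=\gamma=\sigma=1$. Take $\omega(t)=e^{-L|t+1|}$ and the configurations leading to (A.8). As $m_0\to\infty$ and then $\eta\to0$, dominated convergence gives

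$$\frac{\int\omega V_1}{\int\omega V_2}\to\frac{\int\omega g^2}{\int\omega G(1-G)}=\frac{(2+L)^{-1}}{(1+L)^{-1}-(2+L)^{-1}}=1+L.\qquad\square$$

### A3.3. Proof of Theorem 5.

(a) *The criterion.* For $z\ge0$,

$$\int G(t)\{1-G(t+z)\}\,dt=\tfrac12E(Q-z)_+.$$

Take $f$ as in (3.1), and write $w_1=w(X)$, $w_2=w(X')$ and $z=|m(X)-m(X')|$. Then

$$\int v=\tfrac12(w_1-w_2)^2EQ+w_1w_2E\min(Q,z),$$

$$\int(\mu')^2=\tfrac12(w_1-w_2)^2q(0)+w_1w_2\{q(0)-q(z)\}.$$

Since $g$ is square integrable, $q$ vanishes at infinity. By (3.2),

$$2\int(V_2-V_1)=H(\infty)\operatorname{var}w(X)+E\big[w(X)w(X')H\{|m(X)-m(X')|\}\big]. \tag{A.17}$$

So $H\ge0$ is sufficient. The function $H$ is bounded and $H(0)=0$. Equal designs and approximately two-valued $m$, as in A2.2(a), therefore show that the condition is necessary.

(b) *Log-convex errors.* We use standard facts about decreasing hazard rates [Barlow and Proschan (1975)]. After reflection, $g$ is supported on an upper half-line. Then $q$ is an integral of log-convex functions, and so is log-convex. Let $\bar Q(z)=\Pr(Q>z)$ and $\nu=EQ$. The hazard rate $q/\bar Q$ is nonincreasing, whence

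$$q(z)\le q(0)\bar Q(z),\qquad \bar Q(x+z)\ge\bar Q(x)\bar Q(z).$$

Integrating the first inequality gives $\nu q(0)\ge1$, strictly unless $Q$ has an exponential distribution. Integrating the second over $x$ gives $E(Q-z)_+\ge\nu\bar Q(z)$. Integrating again gives $\sigma^2=\tfrac12EQ^2\ge\nu^2$. Consequently,

$$H(z)\le\nu\{1-\bar Q(z)\}\{1-\nu q(0)\}.$$

If $Q$ had an exponential distribution, we would have $q(z)^2=q(0)q(2z)$. Equality would then hold throughout

$$q(z)\le2\int g(x)\{g(x)g(x+2z)\}^{1/2}dx\le\{q(0)q(2z)\}^{1/2}.$$

This would force $\log g$ to be affine on its half-line, contrary to assumption. Hence $H(z)<0$ for $0<z\le\infty$, and (A.17) is negative in every nontrivial configuration. □

## REFERENCES

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* **10** 799–809.

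Cacoullos, T. and Papathanasiou, V. (1989). Characterizations of distributions by variance bounds. *Statist. Probab. Lett.* **7** 351–356.

Chambers, R. L., Dorfman, A. H. and Hall, P. (1992). Properties of estimators of the finite population distribution function. *Biometrika* **79** 577–582.

Chambers, R. L., Dorfman, A. H. and Wehrly, T. (1993). Bias robust estimation in finite populations using nonparametric calibration. *J. Amer. Statist. Assoc.* **88** 268–277.

Chambers, R. L. and Dunstan, R. (1986). Estimating distribution functions from survey data. *Biometrika* **73** 597–604.

Dorfman, A. H. and Hall, P. (1993). Estimators of the finite population distribution function using nonparametric regression. *Ann. Statist.* **21** 1452–1475.

Kuo, L. (1988). Classical and prediction approaches to estimating distribution functions from survey data. In *Proc. Survey Research Methods Section* 280–285. Amer. Statist. Assoc., Alexandria, VA.

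Melbourne, J., Nayar, P. and Roberto, C. (2023). Minimum entropy of a log-concave variable with fixed variance. arXiv:2309.01840.

Müller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. *Ann. Statist.* **37** 2245–2277.

Pasquazzi, L. and de Capitani, L. (2016). A comparison between nonparametric estimators for finite population distribution functions. *Survey Methodology* **42** 87–120.

Rao, J. N. K., Kovar, J. G. and Mantel, H. J. (1990). On estimating distribution functions and quantiles from survey data using auxiliary information. *Biometrika* **77** 365–375.

Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli* **19** 2250–2276.

Stein, C. (1986). *Approximate Computation of Expectations.* IMS, Hayward, CA.

Wang, S. and Dorfman, A. H. (1996). A new estimator for the finite population distribution function. *Biometrika* **83** 639–652.

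Willems, J. C. (1972). Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.* **45** 321–351.
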